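\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\est}{\widehat\sigma}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Minimax Rate for Quantum State\\
Tomography in a Known Trace-Distance Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

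\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a $d$-dimensional state that is promised to lie within trace distance $R$ of a given state $\rho$. Put $\Gamma=d(\Tr\sqrt\rho)^2+d^2R$. Li recently proved that, with collective measurements on $n$ copies, the minimax expected error and the minimax confidence radius at failure probability $\delta$ have the orders
\[
 \min\bigl\{R,\sqrt{\Gamma/n}\bigr\}
 \qquad\text{and}\qquad
 \min\bigl\{R,\sqrt{(\Gamma+\log(1/\delta))/n}\bigr\}.
\]
We give a shorter and more elementary proof over the full range of parameters. For the lower bound we apply Assouad's argument to the Gram--Schmidt residuals of the error matrix, which removes both the decoding step and the random-matrix estimate. For the upper bounds we control the error by one quadratic form, whose exponential moment is bounded by a determinant. No concentration theorem or eigenvalue perturbation inequality is needed. A cyclic shift supplies the lower bound in $\delta$ for all spectra at once.
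\end{abstract}
\noindent\textbf{Index terms:} Quantum tomography, minimax risk, trace distance, Assouad's method, Gram--Schmidt residuals.

\section{Introduction}\label{sec:intro}

Consider a source whose output $\sigma$ is known in advance to satisfy
\[
 T(\sigma,\rho)=\tfrac12\norm{\sigma-\rho}_1\le R
\]
for a given reference state $\rho$. How much does this knowledge help in estimating $\sigma$ from independent copies?

Without the promise, accuracy $\varepsilon$ costs $\Theta(d^2/\varepsilon^2)$ copies, or $\Theta(rd/\varepsilon^2)$ if the rank is at most $r$~\cite{OW,HHJWY,SSW}. Li~\cite{Li} solved the local problem for every center and radius. The factor $d^2$ is replaced by
\[
 \Gamma=d(\Tr\sqrt\rho)^2+d^2R,
\]
and a failure probability $\delta$ adds $\log(1/\delta)$ to this coefficient. We reprove that theorem, replacing the central step in each of the three parts of its proof.

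For the converse, we keep Li's family of states, which is indexed by sign matrices. The difficulty is that the trace norm is not a sum over entries, so uncertainty about individual signs does not immediately force a large loss. Li decodes a nearest member of the family, tests against the true sign matrix, and bounds the operator norm of that matrix by a net argument. We use instead the deterministic fact that the trace norm dominates the total length of the Gram--Schmidt residuals of the columns. A sign flip moves its residual by an explicit amount, and Assouad's argument then applies to the error matrix itself.

For achievability, we use the same measurement as Li, namely random purification followed by Hayashi's POVM~\cite{TWZ,PSTW,Hayashi}. We exhibit a single random variable $Z$ such that
\begin{equation}\label{eq:introZ}
 T(\est,\sigma)\le\sqrt{3Z}+Z/R,
 \qquad \E e^{nZ/2}\le e^{\Gamma}.
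\end{equation}
Jensen's inequality gives the expected risk, and Markov's inequality gives the confidence radius. Finally, the matching dependence on $\delta$ comes from a pair of states defined by the same formula at every center.

Section~\ref{sec:model} states the theorem and compares the proofs, and Section~\ref{sec:facts} lists the textbook facts we use. Sections~\ref{sec:lower}--\ref{sec:confidence} contain the three arguments. The appendix reproduces a short known construction of the purification channel.

\section{Problem setting and main results}\label{sec:model}

\subsection{Experiment, loss, and rates}

Fix $d\ge2$, a density matrix $\rho$ on $\mathbb C^d$, and $0<R\le1$. Let $\cB_R(\rho)$ be the set of density matrices $\sigma$ with $T(\sigma,\rho)\le R$. A \emph{procedure} is a POVM on $n$ copies whose outcome $\est$ is a density matrix. It may depend on every parameter other than $\sigma$, and any private randomness is absorbed into the POVM. Taking infima over procedures, we define
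\begin{align*}
 \cR_n(\rho,R)&=\inf\sup_{\sigma\in\cB_R(\rho)}\E_\sigma T(\est,\sigma),\\
 \cQ_n(\rho,R,\delta)&=\inf\,\inf\Bigl\{u\ge0:
   \sup_{\sigma\in\cB_R(\rho)}\Prb_\sigma\{T(\est,\sigma)>u\}\le\delta\Bigr\}.
\end{align*}
The copy complexity $N(\rho,R,\varepsilon,\delta)$ is the smallest $n\ge0$ at which some procedure has $\Prb_\sigma\{T(\est,\sigma)>\varepsilon\}\le\delta$ on the whole ball. Following~\cite{Li}, and using natural logarithms, write
\begin{gather*}
 S=\Tr\sqrt\rho,\qquad \Gamma=dS^2+d^2R,\qquad
 \Gamma_\delta=\Gamma+\log(1/\delta),\\
 q_n=\min\{R,\sqrt{\Gamma/n}\},\qquad
 q_{n,\delta}=\min\{R,\sqrt{\Gamma_\delta/n}\}.
\end{gather*}
Since $S\ge1$, we always have $\Gamma\ge2$.

\begin{theorem}[{Li~\cite[Theorem 2.1]{Li}}]\label{thm:main}
Let $c=3\cdot10^{-5}$. For all $d,\rho,R$ as above, all integers $n\ge1$, and all $0<\delta\le1/3$,
\[
 cq_n\le\cR_n(\rho,R)\le5q_n,\qquad
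 cq_{n,\delta}\le\cQ_n(\rho,R,\delta)\le5q_{n,\delta}.
\]
Moreover, each procedure admits a state $\sigma\in\cB_R(\rho)$ with
\begin{equation}\label{eq:strong}
 \Prb_\sigma\{T(\est,\sigma)>10^{-4}q_n\}>1/3.
\end{equation}
\end{theorem}

Li states~\eqref{eq:strong} with the smaller threshold $10^{-6}q_n$. Because $\log3\le\Gamma$, the theorem also shows that $\cQ_n(\rho,R,1/3)$ has order $q_n$.

\begin{corollary}[{Copy complexity~\cite[Corollary 2.2]{Li}}]\label{cor:copies}
If $0<\varepsilon<cR$ and $0<\delta\le1/3$, then
\[
 c^2\Gamma_\delta/\varepsilon^2\le N(\rho,R,\varepsilon,\delta)
 \le\lceil25\Gamma_\delta/\varepsilon^2\rceil.
\]
\end{corollary}

\subsection{Comparison with existing proofs}

The only earlier proof of the full theorem that we know is Li's. Table~\ref{tab:compare} lists the steps that change. No result of~\cite{Li} is assumed below.

\begin{table}[htbp]
\centering\small
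\caption{Steps of the earlier proof and their replacements.}\label{tab:compare}
\begin{tabular}{P{.19\linewidth}P{.42\linewidth}P{.29\linewidth}}
\toprule
Part & Proof in~\cite{Li} & Present proof\\
\midrule
Lower bound in $\Gamma$
& Nearest-vertex decoder; block extraction; dual witness; nets and subgaussian tails for a random sign matrix.
& One sign flip in a Gram--Schmidt residual.\\ \addlinespace
Upper bounds
& Gamma--Gaussian representation; separate mean and tail analyses; Gaussian concentration; two gamma tails; Lidskii--Mirsky inequality.
& One weighted Cauchy--Schwarz inequality and one integral.\\ \addlinespace
Lower bound in $\delta$
& A diagonal pair or a rotated pair, according to the largest eigenvalue, each with its own fidelity estimate.
& One pair with an exact overlap.\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Sources of the converse.}
The regularized square-root sign family is Li's, as is the use of purifications to compare neighboring vertices. We only narrow the block of signs and build the normalization into the diagonal. Li's dual witness extends that of Acharya \emph{et al.}~\cite[Lemma 4.7]{ADLY}. Both need an operator-norm bound on the perturbation, and so does the van Trees argument of Nayak and Zhou~\cite{NZ} at normalized projectors. Our argument needs none. The hypercube and two-point methods are due to Assouad and Le Cam; see~\cite{Yu}. Measuring each column against the span of its predecessors is a familiar device for random sign matrices~\cite{TV}, and the diagonal entries of our projectors are the leverages of linear regression~\cite{HW}. What we add is their use, inside Assouad's argument, on the error of an arbitrary estimator.

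\paragraph{Sources of the upper bound.}
The estimator is that of Pelecanos \emph{et al.}~\cite{PSTW}, and the separation of its error into linear and quadratic terms follows~\cite{Li}. Li also outlines a second route to the upper rates~\cite[Remark 5.5]{Li}, through the moment and concentration bounds of~\cite{PSTW,PSTW2} and generic chaining. Spectral weights built from the unknown state appear there and in~\cite{PSTW2}. Our weight is built from the center and is truncated at both ends. The identity behind Lemma~\ref{lem:mgf} is a classical formula for Dirichlet distributions, often called the Markov--Krein identity~\cite{LMR,TVY}. Our derivation is the usual gamma-variable argument, written as a Gaussian integral.

\subsection{Proof strategy}

In the hard family, column $i$ of the state carries about $d$ signs, each of size $a\sqrt{\mu_i}$. Here $\mu_i$ is a regularized eigenvalue of $\rho$, and $a$ is too small for any one sign to be detected. Projecting out the earlier columns of the error can conceal some of these signs. However, the fraction concealed in coordinate $j$ is the $j$th diagonal entry of the projector, and these entries add up to at most $i-1$. Each of the first $d/4$ columns therefore contributes on the order of $a\sqrt{d\mu_i}$ to the risk.

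For the upper bound, we weight the $i$th column of the error in the purification by $\min\{1,S\sqrt{\lambda_i}+R\}$, where $\lambda_i$ is the $i$th eigenvalue of $\rho$. The resulting quadratic form has trace at most $\Gamma$. The floor $R$ handles both the quadratic remainder and the passage from $\rho$ to $\sigma$. The cap at one makes $\log(1/\delta)$ enter additively.

\section{Preliminaries}\label{sec:facts}

Throughout, $e_1,\ldots,e_d$ is an orthonormal basis in which $\rho=\diag(\lambda_1,\ldots,\lambda_d)$ and $\lambda_1\ge\cdots\ge\lambda_d$. Matrices carry the inner product $\ip AB=\Tr A^\dagger B$, with norm $\norm\cdot_{\HS}$. The Euclidean norm of a vector is $\norm\cdot_2$.

\subsection{Trace norm and Gram--Schmidt residuals}

We use the standard inequalities~\cite{Bhatia}
\begin{equation}\label{eq:holder}
 |\ip QB|\le\norm Q_{\op}\norm B_1,\qquad
 \norm{AB}_1\le\norm A_{\HS}\norm B_{\HS}.
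\end{equation}

\begin{lemma}[Column bounds]\label{lem:columns}
For $B\in\mathbb C^{d\times d}$, let $\Pi_i$ be the orthogonal projector onto the span of $Be_1,\ldots,Be_{i-1}$, and put $r_i=(I-\Pi_i)Be_i$. Then
\[
 \sum_i\norm{r_i}_2\le\norm B_1\le\sum_i\norm{Be_i}_2.
\]
\end{lemma}
\begin{proof}
The residuals $r_i$ are pairwise orthogonal. Hence the matrix $Q$ with columns $r_i/\norm{r_i}_2$, taken to be zero when $r_i=0$, has $\norm Q_{\op}\le1$ and $\ip QB=\sum_i\norm{r_i}_2$. The upper bound is the triangle inequality for $B=\sum_i(Be_i)e_i^\dagger$.
\end{proof}

\subsection{Purifications and distinguishability}

For $A\in\mathbb C^{d\times d}$, put $\psi_A=xx^\dagger$ with $x=\sum_{ij}A_{ij}e_i\otimes e_j$. Tracing out the second factor of $\psi_A$ leaves $AA^\dagger$. Partial traces contract trace distance, so the formula for the distance between pure states gives
\begin{equation}\label{eq:pure}
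 T\bigl((AA^\dagger)^{\otimes n},(BB^\dagger)^{\otimes n}\bigr)
 \le\sqrt{1-|\ip AB|^{2n}}
 \qquad\text{if }\norm A_{\HS}=\norm B_{\HS}=1.
\end{equation}
For states $\omega,\omega'$ we also have
\begin{equation}\label{eq:effect}
 |\Tr F(\omega-\omega')|\le T(\omega,\omega')
 \qquad\text{if }0\preceq F\preceq I.
\end{equation}
In particular, the mean of a $[0,1]$-valued function of a measurement outcome changes by at most $T(\omega,\omega')$ when $\omega$ is replaced by $\omega'$. See~\cite{Watrous} for these facts.

\section{A uniform lower bound from Gram--Schmidt residuals}\label{sec:lower}

Fix a procedure on $n$ copies. In this section we prove~\eqref{eq:strong}.

\subsection{Place a sign family inside the ball}

Let $k=\lceil d/4\rceil$ and $m=d-k$, so that $m\ge d/2$ and $k-1\le m/3$. Let $X$ range over the $d\times d$ matrices with $X_{ji}\in\{-1,1\}$ for $i\le k<j$ and all other entries zero. Define
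\begin{gather*}
 a=\frac{q_n}{36\sqrt\Gamma},\qquad
 \mu_i=(1-R/2)\lambda_i+\frac{R/2-a^2km}{d},\\
 D=\diag(\sqrt{\mu_1},\ldots,\sqrt{\mu_d}),\qquad
 A_X=D+aX,\qquad \sigma_X=A_XA_X^\dagger.
\end{gather*}
Since $q_n\le R$ and $\Gamma\ge d^2R$, we have $a^2km\le R/4$, and therefore
\[
 \tfrac14(\lambda_i+R/d)\le\mu_i\le\lambda_i+R/d.
\]
Each $\sigma_X$ is a state, because $\norm{A_X}_{\HS}^2=\sum_i\mu_i+a^2km=1$.

Put $s=\sum_{i\le k}\sqrt{\mu_i}$ and $\Delta=as\sqrt m$. The triangle inequality in the plane gives
\[
 \sqrt{\Gamma/d}=\sqrt{S^2+dR}\le\sum_{i=1}^d\sqrt{\lambda_i+R/d}
 \le S+\sqrt{dR}\le\sqrt{2\Gamma/d}.
\]
As the $\mu_i$ are nonincreasing and $k\ge d/4$, it follows that $\frac18\sqrt{\Gamma/d}\le s\le\sqrt{2\Gamma/d}$. Using $d/2\le m\le d$ and $36\cdot8\sqrt2<410$, we obtain
\begin{equation}\label{eq:Delta}
 q_n/410\le\Delta\le R/2.
\end{equation}

Now write $\sigma_X=\tau+a(XD+DX^\dagger)$ with $\tau=D^2+a^2XX^\dagger$. The matrix $\tau$ has trace one and dominates $(1-R/2)\rho$. It thus equals $(1-R/2)\rho+(R/2)\tau'$ for some state $\tau'$, and $T(\tau,\rho)\le R/2$. The upper bound in Lemma~\ref{lem:columns} gives $T(\sigma_X,\tau)\le a\norm{XD}_1\le\Delta$. Hence every $\sigma_X$ lies in $\cB_R(\rho)$.

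\subsection{Flip one sign}

Apply Lemma~\ref{lem:columns} to the error $B=\sigma_X-\est$, so that $\Pi_i$ and $r_i$ are measurable functions of $(X,\est)$. For $i\le k<j$, define
\[
 L_{ji}(X,\est)=\min\Bigl\{2,\
   \frac{|(r_i)_j|}{a\sqrt{\mu_i}}+(\Pi_i)_{jj}\Bigr\}\in[0,2].
\]

\begin{lemma}[The cost of one sign]\label{lem:flip}
If $X$ is uniformly distributed and $\est$ is the outcome of the procedure on $\sigma_X^{\otimes n}$, then $\E L_{ji}\ge17/18$ for all $i\le k<j$.
\end{lemma}
\begin{proof}
Let $X'$ be $X$ with the sign $X_{ji}$ reversed. The first $k$ rows of $X$ vanish, so
\[
 \sigma_Xe_l=\mu_le_l+a\sqrt{\mu_l}\,Xe_l\qquad(l\le k).
\]
Hold $\est$ fixed and replace $X$ by $X'$. The first $i-1$ columns of $B$ do not change, and neither does $\Pi_i$. Column $i$ changes by $\pm2a\sqrt{\mu_i}\,e_j$. Consequently $(r_i)_j/(a\sqrt{\mu_i})$ changes by $\pm2(1-(\Pi_i)_{jj})$, and its absolute values before and after the flip add up to at least $2-2(\Pi_i)_{jj}$. This proves
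\begin{equation}\label{eq:pair}
 L_{ji}(X,\est)+L_{ji}(X',\est)\ge2\qquad\text{for every }\est,
\end{equation}
since the inequality is trivial if either term is truncated at $2$.

Next, $\ip{A_X}{A_{X'}}=1-2a^2$. By~\eqref{eq:pure}, Bernoulli's inequality, and $q_n\le\sqrt{\Gamma/n}$,
\[
 T(\sigma_X^{\otimes n},\sigma_{X'}^{\otimes n})
 \le\sqrt{1-(1-2a^2)^{2n}}\le2a\sqrt n\le1/18.
\]
Take the mean of~\eqref{eq:pair} under $\sigma_X$, and use~\eqref{eq:effect} to change the state in the second term. The result is
\[
 \E_{\sigma_X}L_{ji}(X,\est)+\E_{\sigma_{X'}}L_{ji}(X',\est)\ge2-2/18.
\]
Averaging over $X$ turns each term on the left into $\E L_{ji}$.
\end{proof}

\subsection{Average over the signs}

The weighted average
\[
 L=\frac1{ms}\sum_{i\le k}\sqrt{\mu_i}\sum_{j>k}L_{ji}
\]
lies in $[0,2]$ and has mean at least $17/18$. For $i\le k$ we have
\[
 \sum_{j>k}|(r_i)_j|\le\sqrt m\,\norm{r_i}_2,\qquad
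 \sum_{j>k}(\Pi_i)_{jj}\le\Tr\Pi_i\le k-1\le m/3.
\]
The lower bound in Lemma~\ref{lem:columns} therefore yields
\[
 L\le\frac1\Delta\sum_{i\le k}\norm{r_i}_2+\frac13
 \le\frac{2T(\est,\sigma_X)}{\Delta}+\frac13.
\]
By~\eqref{eq:Delta}, the right side is at most $0.082+1/3<5/12$ whenever $T(\est,\sigma_X)\le10^{-4}q_n$. If this event had probability at least $2/3$, we would get
\[
 \E L<\frac23\cdot\frac5{12}+\frac13\cdot2=\frac{17}{18},
\]
a contradiction. Its complement thus has probability greater than $1/3$ on average over $X$, and hence for some $X$. This proves~\eqref{eq:strong}. As the procedure was arbitrary, we conclude that
\begin{equation}\label{eq:lower}
 \cR_n(\rho,R)\ge10^{-4}q_n/3\ge cq_n,\qquad
 \cQ_n(\rho,R,\delta)\ge10^{-4}q_n\quad(0<\delta\le1/3).
\end{equation}

\section{Upper bounds from one quadratic form}\label{sec:upper}

\subsection{The estimator and its outcome law}

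Tang, Wright, and Zhandry~\cite{TWZ} constructed a channel $\mathcal P$, depending only on $n$ and $d$, such that every state $\sigma$ satisfies
\begin{equation}\label{eq:purify}
 \mathcal P(\sigma^{\otimes n})=\E_U\,\psi_{\sqrt\sigma U}^{\otimes n},
\end{equation}
where $U$ is a Haar-random $d\times d$ unitary. A proof is included in Appendix~\ref{app:channel}. We follow this channel by Hayashi's measurement~\cite{Hayashi}, whose effects are $\binom{n+d^2-1}{n}\psi_Y^{\otimes n}\,dY$. Here $dY$ is the uniform probability measure on $\{\norm Y_{\HS}=1\}$. These effects integrate to the projector onto the symmetric subspace~\cite[Chapter 7]{Watrous}, which supports~\eqref{eq:purify}. On outcome $Y$ we return $\est=YY^\dagger$.

Given $U$, the outcome has density proportional to $|\ip{\sqrt\sigma U}{Y}|^{2n}$. Substituting $V=YU^\dagger$ removes $U$ from the analysis:
\begin{equation}\label{eq:law}
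 \est=VV^\dagger,\qquad
 V\text{ has density proportional to }|\ip{\sqrt\sigma}{V}|^{2n}
 \text{ on }\{\norm V_{\HS}=1\}.
\end{equation}

\subsection{An exponential moment for quadratic forms}

\begin{lemma}[Quadratic forms of the outcome]\label{lem:mgf}
Let $u\in\mathbb C^h$ be a unit vector, and let $v$ be a random unit vector with density proportional to $|\ip uv|^{2n}$. If $0\preceq M\preceq I$ and $Mu=0$, then
\[
 \E e^{n\ip v{Mv}/2}\le e^{\Tr M}.
\]
\end{lemma}
\begin{proof}
Put $G=I-M/2$ and consider
\[
 \Phi(G)=\int_{\mathbb C^h}|\ip uz|^{2n}e^{-\ip z{Gz}}\,dz.
\]
Since $Gu=u$, the substitution $z\mapsto G^{-1/2}z$ preserves $\ip uz$. Its real Jacobian is $1/\det G$, so $\Phi(G)=\Phi(I)/\det G$. In polar coordinates $z=ry$ with $\norm y_2=1$, the radial integral $\int_0^\infty r^{2n+2h-1}e^{-r^2\ip y{Gy}}\,dr$ equals $\ip y{Gy}^{-(n+h)}$ times its value at $G=I$. Comparing the two evaluations of $\Phi(G)/\Phi(I)$, we find
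\[
 \E\bigl(1-\ip v{Mv}/2\bigr)^{-(n+h)}=\det(I-M/2)^{-1}.
\]
For $0\le x\le1$ we have $e^{x/2}\le(1-x/2)^{-1}\le1+x\le e^x$. Apply the lower bound to $x=\ip v{Mv}$ on the left, and the upper bound to the eigenvalues of $M$ on the right.
\end{proof}

\subsection{Choose one weight for the whole ball}

Let
\[
 W=\diag(w_1,\ldots,w_d),\qquad w_i=\min\{1,\ S\sqrt{\lambda_i}+R\}.
\]
Then $RI\preceq W\preceq I$ and $d\Tr W\le\Gamma$. Summing $\lambda_i/w_i\le\lambda_i+\sqrt{\lambda_i}/S$ gives $\Tr\rho W^{-1}\le2$. For $\sigma\in\cB_R(\rho)$, inequality~\eqref{eq:effect} with $F=RW^{-1}$ therefore shows that
\begin{equation}\label{eq:three}
 \Tr\sigma W^{-1}\le\Tr\rho W^{-1}+T(\sigma,\rho)/R\le3.
\end{equation}

Fix such a $\sigma$. In the Hilbert space $\mathbb C^{d\times d}$, let $P$ project onto the orthogonal complement of the unit vector $\sqrt\sigma$. With $V$ as in~\eqref{eq:law}, put
\[
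 H=P(V),\qquad Z=\norm{HW^{1/2}}_{\HS}^2.
\]
We verify the two claims in~\eqref{eq:introZ}. First, $V=\alpha\sqrt\sigma+H$ with $|\alpha|^2=1-\norm H_{\HS}^2$, so
\[
 \est-\sigma=\overline\alpha H\sqrt\sigma+\alpha\sqrt\sigma H^\dagger
   +HH^\dagger-\norm H_{\HS}^2\,\sigma.
\]
Each of the last two terms has trace norm $\norm H_{\HS}^2\le Z/R$. Factoring $H\sqrt\sigma=(HW^{1/2})(W^{-1/2}\sqrt\sigma)$ and using~\eqref{eq:holder} and~\eqref{eq:three}, we obtain
\begin{equation}\label{eq:phi}
 T(\est,\sigma)\le\norm{H\sqrt\sigma}_1+\norm H_{\HS}^2
 \le\sqrt{3Z}+Z/R=:\phi(Z).
\end{equation}

Second, let $\mathcal W$ denote right multiplication by $W$ on $\mathbb C^{d\times d}$. This operator is self-adjoint, and its eigenvalues are the $w_i$, each repeated $d$ times. Thus $M=P\mathcal WP$ satisfies $0\preceq M\preceq I$, $M(\sqrt\sigma)=0$, and $\Tr M\le d\Tr W\le\Gamma$. Since $Z=\ip V{M(V)}$, Lemma~\ref{lem:mgf} gives $\E e^{nZ/2}\le e^\Gamma$.

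\subsection{Read off the risk and the confidence radius}

By Jensen's and Markov's inequalities,
\[
 \E Z\le2\Gamma/n,\qquad \Prb\{Z>2\Gamma_\delta/n\}\le\delta.
\]
The function $\phi$ in~\eqref{eq:phi} is increasing and concave, and $\phi(2q^2)\le(\sqrt6+2)q\le5q$ for $0\le q\le R$. If $q_n<R$, then $q_n^2=\Gamma/n$, and the expected error is at most $\phi(\E Z)\le5q_n$. If $q_{n,\delta}<R$, then $q_{n,\delta}^2=\Gamma_\delta/n$, and the error is at most $5q_{n,\delta}$ with probability at least $1-\delta$. When the relevant rate equals $R$, the constant estimate $\rho$ attains it. This proves both upper bounds in Theorem~\ref{thm:main}.

\section{Confidence lower bound and copy complexity}\label{sec:confidence}

\subsection{Two alternatives from a cyclic shift}

It remains to prove $\cQ_n(\rho,R,\delta)\ge cq_{n,\delta}$. If $\log(1/\delta)\le\Gamma$, then $q_{n,\delta}\le\sqrt2\,q_n$, and~\eqref{eq:lower} suffices. Assume therefore that $\log(1/\delta)>\Gamma\ge2$.

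Let $J$ be the cyclic shift $Je_i=e_{i+1}$, with indices modulo $d$. Since $J$ is unitary and has zero diagonal, the matrices $\sqrt\rho$ and $J\sqrt\rho$ are orthonormal. Define
\[
 t=q_{n,\delta}/8,\qquad
 A_\pm=\sqrt{1-t^2}\,\sqrt\rho\pm tJ\sqrt\rho,\qquad
 \sigma_\pm=A_\pm A_\pm^\dagger.
\]
These are states, and~\eqref{eq:pure} for one copy gives $T(\sigma_\pm,\rho)\le t\le R$. Their difference is $2t\sqrt{1-t^2}\,(J\rho+\rho J^\dagger)$. We have $\ip J{J\rho}=1$, while $\ip J{\rho J^\dagger}\ge0$ because all entries are nonnegative. Testing against $J$ in~\eqref{eq:holder} and using $t\le1/8$, we get
\begin{equation}\label{eq:separation}
 T(\sigma_+,\sigma_-)\ge t\sqrt{1-t^2}>2t/3.
\end{equation}

On the other hand, $8nt^2\le\Gamma_\delta/8\le\frac14\log(1/\delta)$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$ and $\delta^{-3/4}>e^{3/2}>4$,
\[
 \ip{A_+}{A_-}^{2n}=(1-2t^2)^{2n}\ge e^{-8nt^2}\ge\delta^{1/4}>4\delta.
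\]
Hence~\eqref{eq:pure} gives $T(\sigma_+^{\otimes n},\sigma_-^{\otimes n})<\sqrt{1-4\delta}\le1-2\delta$.

Suppose that a procedure achieved accuracy $t/3$ with probability at least $1-\delta$ at both states. By~\eqref{eq:separation}, the event $\{T(\est,\sigma_+)\le t/3\}$ would have probability at least $1-\delta$ under $\sigma_+$ and at most $\delta$ under $\sigma_-$. This contradicts~\eqref{eq:effect}. Therefore $\cQ_n(\rho,R,\delta)\ge t/3=q_{n,\delta}/24$, which completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Copy complexity}

To prove Corollary~\ref{cor:copies}, suppose that $n\ge1$ copies suffice. Then $cq_{n,\delta}\le\varepsilon<cR$, which forces $q_{n,\delta}=\sqrt{\Gamma_\delta/n}$ and $n\ge c^2\Gamma_\delta/\varepsilon^2>1$. In particular one copy does not suffice, so $n=0$ is excluded too. For $n=\lceil25\Gamma_\delta/\varepsilon^2\rceil$, the procedure of Section~\ref{sec:upper} has error at most $5q_{n,\delta}\le\varepsilon$ with probability at least $1-\delta$.\qed

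\section{Conclusion and future work}

Li's theorem follows from a column inequality for the trace norm, the overlap of purifications, and one Gaussian integral for a known measurement. The shorter argument gives a larger constant in the expected-risk upper bound, $2+\sqrt6$ in place of $1+\sqrt3$, and better constants in the remaining bounds of the theorem. We have not revisited the auxiliary results of~\cite{Li} on statewise risk, bias, and fixed rank.

Inequality~\eqref{eq:pair} holds pointwise for every estimate, and the measurement enters the converse only through the distance between neighboring outcome laws. It would be interesting to combine it with information bounds for single-copy or bounded-batch measurements, where Li asks for the dependence of the rate on the center.

\section{Declaration of AI use}

The arguments and text of this paper were produced by an AI system, Claude. They have not been independently refereed.

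\appendix
\section{The random-purification channel}\label{app:channel}

The following construction of~\eqref{eq:purify} is due to Girardi, Mele, and Lami~\cite{GML}. Group the $n$ system factors before the $n$ ancillary factors, and set
\[
 K=\E_U\,\psi_U^{\otimes n},\qquad
 \mathcal P(\omega)=\sqrt K(\omega\otimes I)\sqrt K.
\]
Tracing out the ancillas from $K$ gives $\E_U(UU^\dagger)^{\otimes n}=I$, so the completely positive map $\mathcal P$ preserves trace.

Since $(B\otimes I)\psi_A(B\otimes I)^\dagger=\psi_{BA}$, invariance of Haar measure shows that $K$ commutes with $B^{\otimes n}\otimes I$ for every unitary $B$. For $\sigma\succ0$, take $B=e^{\mathrm i\theta\log\sigma}$ and differentiate at $\theta=0$. Then $K$ commutes with $\log(\sigma^{\otimes n})\otimes I$, and hence with $\sigma^{\otimes n}\otimes I$. By continuity the latter holds for every state $\sigma$. Consequently
\[
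 \mathcal P(\sigma^{\otimes n})
 =(\sqrt\sigma^{\otimes n}\otimes I)\,K\,(\sqrt\sigma^{\otimes n}\otimes I)
 =\E_U\,\psi_{\sqrt\sigma U}^{\otimes n}.
\]

\end{document}
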